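\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Quantum-Limited Phase Retrieval in a\\ Sensor Plane of Constant Thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lens must be thick because a fixed fraction of the $N$ modes in its aperture must cross from one half to the other. We show that a phase-sensitive sensor plane can be thin at almost no cost in photons. Thickness is measured by the number of waveguides, per pixel width, that cross a line of the aperture. Assuming lossless waveguides and Poisson photon counting, we construct a random passive sensor with no reference beam and with thickness $O(\epsilon^{-1/2})$, independent of $N$. For any field chosen independently of the sensor, the mean square error up to global phase is $O_\epsilon(N)$ at every light level. In the bright limit it is within a factor $1+\epsilon$ of the quantum limit $N$. For Gaussian speckle, a number of photons per mode that depends only on $\epsilon$ is enough. We also prove matching lower bounds for fixed passive sensors in bright speckle. For small $\epsilon$ and large apertures, the optimal thickness is $\Theta(\epsilon^{-1/2})$ for a plane and $\Theta(\epsilon^{-1}\log^2N)$ for a line array. If light travels only a bounded distance in the plane, the error per mode grows at least as $\log N$.
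\end{abstract}

\section*{Introduction}

A focal plane array can be enlarged indefinitely by adding pixels. The lens in front of it cannot, since its thickness must grow with its diameter. Miller~\cite{miller23} traced this to the number of optical channels that must pass sideways through the instrument. Brady, Schulz and Wang~\cite{bsw} proposed to dispense with the lens, and with the holographic reference, by building a plane of small interferometers that measures the coherent field itself. They derived a Cram\'er--Rao bound of $N$ on the mean square error (MSE) for $N$ modes, called it the quantum limit, and described networks that approach it. Those networks connect every mode to distant modes. On the order of $N$ waveguides therefore cross the middle of the aperture, as many channels as a lens requires.

Whether the proposal leads to large apertures thus depends on a geometric question: how much light must be moved sideways, and how far, to reach the quantum limit? This paper answers the question up to constant factors. Its contributions are:
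\begin{enumerate}
\item a lower bound on the bright-speckle MSE of every fixed passive sensor, in terms of the distances that light travels in it (Theorem~\ref{thm:lower});
\item a random lossless sensor plane of aperture-independent thickness whose MSE is $O_\epsilon(N)$ for each field, and at most $(1+\epsilon)N$ for each field in the bright limit (Theorem~\ref{thm:upper}); and
\item as a consequence, the optimal thickness for bright speckle: $\Theta(\epsilon^{-1/2})$ for a large plane and $\Theta(\epsilon^{-1}\log^2N)$ for a long line array.
\end{enumerate}
The second result allows dark regions and isolated glints. It requires that the field not depend on the random design, and we show that this restriction cannot be removed.

Nonlocal measurements are well understood. Gaussian measurements give stable recovery from $O(N)$ intensities~\cite{cl}, and interference along an expander graph gives recovery by phase synchronization~\cite{abfm}. Fisher-symmetric measurements attain the quantum limit at a given state~\cite{li}, and Xiao, Yang and Zhu~\cite{xyz} recently showed that a constant number of bases is nearly Fisher symmetric at all states. None of these results constrains the layout.

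Local measurements are easier to build, and integrated phase sensor arrays have been demonstrated~\cite{sun}. However, least-squares integration of neighboring phase differences has an error that grows logarithmically with the aperture~\cite{fried,hudgin}. Related obstructions are known for group synchronization on planar grids~\cite{abbe} and for locally supported phase retrieval~\cite{imp}. Self-configuring networks~\cite{miller20} analyze a field with few waveguides, but they use feedback while the field is present. To our knowledge, no fixed reference-free sensor of bounded thickness was known to have bounded error per mode for arbitrary apertures and each field.

Our construction retains the hierarchical alignment of blocks in~\cite{bsw} and changes what is sent between blocks. Each block exports a short random sketch of its field, along a tree that widens slowly toward the root in the manner of a fat-tree~\cite{leiserson}. A sketch with $w$ channels fixes the phase of its block at a cost of $O(1/w)$ in MSE per mode. Widths $w_j$ at the successive scales therefore cost $O(\sum_j1/w_j)$, which converges for widths far smaller than the block perimeters. The lower bound combines Miller's channel count with slowly varying phase perturbations of the kind used by Mermin and Wagner~\cite{mw}.

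\section*{Measurements and Fisher Information}

This section defines the sensors and proves the lower bounds. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\langle a,b\rangle=a^\dagger b$.

The aperture is a grid of $N=n^\nu$ unit cells, with $\nu=2$ for a plane and $\nu=1$ for a line array. Cell $p$ receives one mode, with amplitude $x_p$. A \emph{sensor} is a fixed acyclic network of passive two-port couplers, phase shifters and detectors. Each component lies in a cell, and components are joined by directed single-mode waveguides that run through adjacent cells. All other inputs are dark. The sensor implements a known matrix $A$ with $A^\dagger A\preceq I$, and detector $m$ returns an independent Poisson count $d_m$ with mean $|(Ax)_m|^2$. Error is measured by
\[
\dist(\hat x,x)=\min_\alpha\|\hat x-e^{\ii\alpha}x\|.
\]

A sensor has \emph{thickness at most $h$} if every grid line is crossed by waveguides at most $hn^{\nu-1}$ times. For $\nu=1$, a grid line is a point between two cells. In these units a lens that inverts the field has thickness of order $n$.

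Let $\ell$ be the distance between the cell where a photon enters, chosen uniformly, and the cell where it is detected or lost. The \emph{range} of the sensor is $(\E\ell^2)^{1/2}$.

\emph{Speckle} with $t$ photons per mode is the ensemble $x\sim CN(0,tI)$ used in~\cite{bsw}. The bright-speckle MSE of a sensor is
\[
\mathcal R(A)=\liminf_{t\to\infty}\ \inf_{\hat x}\ \E\dist(\hat x,x)^2,
\]
where the infimum is over all estimators, biased or not.

\begin{theorem}\label{thm:lower}
Every sensor satisfies the following.
\begin{enumerate}
\item[(a)] A plane of thickness at most $h$, with $1\le h\le cn$, has $\mathcal R\ge N(1+c/h^2)$.
\item[(b)] A line array of thickness at most $h$, with $1\le h\le cN$, has
$\mathcal R\ge N\bigl(1+c\log^2(N/h)/h\bigr)$.
\item[(c)] A plane of range at most $\sigma$, with $1\le\sigma\le cn$, has
$\mathcal R\ge N\bigl(1+c\log(n/\sigma)/\sigma^2\bigr)$.
\item[(d)] If $n$ is even and the thickness is less than $n/2$, there are pairs of fields, arbitrarily far apart in $\dist$, whose counts have the same distribution.
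\end{enumerate}
\end{theorem}

\subsection*{Cram\'er--Rao Lower Bound}

Adding a detector wherever light is lost can only help, and changes neither thickness nor range. We may therefore assume $A^\dagger A=I$. We omit zero rows of $A$. Regard $\mathbb C^N$ as $\mathbb R^{2N}$ with inner product $f\cdot g=\operatorname{Re}\langle f,g\rangle$. For almost every $x$, all entries of $y=Ax$ are nonzero, and the Fisher information is the quadratic form
\begin{equation}\label{eq:fisher}
J[f]=4\sum_m\Bigl(\operatorname{Re}\frac{\bar y_m(Af)_m}{|y_m|}\Bigr)^2 .
\end{equation}
It is unchanged by rescaling $x$, and it vanishes in the direction $\ii x$ of the global phase. Let $J^+$ be its inverse on the orthogonal complement of $\ii x$, extended by zero. If that inverse does not exist, set $\Tr J^+=\infty$.

The standard local asymptotic lower bound~\cite[Chs.~7--8]{vdv} gives
\begin{equation}\label{eq:lan}
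\mathcal R(A)\ge\E\Tr J^+,\qquad x\sim CN(0,I).
\end{equation}
In detail, fix the global phase by making $x_1$ positive. Partition the remaining $2N-1$ real coordinates into cubes of a fixed side, and tell the estimator which cube contains $x$. As $t\to\infty$ with $x/\sqrt t$ fixed, the experiment on that cube converges to a Gaussian shift experiment with information $J$ and a uniform prior. The loss converges to the squared length of the error orthogonal to $\ii x$. As the side of the cube grows, the Bayes risk of the limiting experiment tends to $\Tr J^+$. Fatou's lemma gives~\eqref{eq:lan}. We may now assume that $\Tr J^+$ is almost surely finite.

Equation~\eqref{eq:fisher} implies $J[f]+J[\ii f]=4\|f\|^2$. As observed in~\cite{bsw}, the eigenvalues of $J$ therefore form $N$ pairs $(\mu,4-\mu)$ with $\mu\le2$. One pair is $(0,4)$. Each of the others contributes
\[
\frac1\mu+\frac1{4-\mu}\ge1+\Bigl(\frac1\mu-1\Bigr)_+
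\]
to $\Tr J^+$. By convexity, any orthonormal family $\{g_\omega\}$ then satisfies
\begin{equation}\label{eq:pairs}
\Tr J^+\ge N-1+\Tr(J^+-I)_+\ge N-1+\sum_\omega\bigl(g_\omega\cdot J^+g_\omega-1\bigr)_+ .
\end{equation}

We test this inequality on phase ripples. For nonzero $\omega\in(2\pi/n)\mathbb Z^\nu\cap(-\pi,\pi]^\nu$, set
\[
\theta_\omega(p)=\frac{\cos(\omega\cdot p)+\sin(\omega\cdot p)}{\sqrt N},\qquad
f_\omega(p)=\ii\theta_\omega(p)x_p,\qquad
g_\omega(p)=\ii\theta_\omega(p)\frac{x_p}{|x_p|}.
\]
The $\theta_\omega$ are orthonormal and each sums to zero. The $g_\omega$ are also orthonormal.

Let $z_m$ be the cell of detector $m$. Subtracting $\ii\theta_\omega(z_m)y_m$ from $(Af_\omega)_m$ does not change~\eqref{eq:fisher}. Hence
\begin{equation}\label{eq:stiff}
\E J[f_\omega]\le4\sum_{m,p}|A_{mp}|^2\bigl(\theta_\omega(p)-\theta_\omega(z_m)\bigr)^2\le8S(|\omega|),
\end{equation}
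where
\[
S(r)=\E\min\{4,r^2\ell^2\}.
\]

Let $P$ be the projection orthogonal to $\ii x$. Then
\[
f_\omega\cdot Pg_\omega=\sum_p\theta_\omega(p)^2|x_p|
-\frac{\bigl(\sum_p\theta_\omega(p)|x_p|^2\bigr)\bigl(\sum_p\theta_\omega(p)|x_p|\bigr)}{\|x\|^2}.
\]
The first term has mean $\sqrt\pi/2$. By exchangeability, the fraction has mean
\[
\E\frac{|x_1|^3-|x_1|^2|x_2|}{\|x\|^2}\le\frac{\E|x_1|^3}{N-2}=\frac{3\sqrt\pi}{4(N-2)} .
\]
Thus $\E(f_\omega\cdot Pg_\omega)\ge1/2$ when $N\ge8$.

Since $(f_\omega\cdot Pg_\omega)^2\le J[f_\omega]\,(g_\omega\cdot J^+g_\omega)$, the Cauchy--Schwarz inequality and~\eqref{eq:stiff} give $\E(g_\omega\cdot J^+g_\omega)\ge1/(32S(|\omega|))$. Combining this with~\eqref{eq:lan} and~\eqref{eq:pairs} yields
\begin{equation}\label{eq:master}
\mathcal R(A)\ge N-1+\sum_{\omega\ne0}\Bigl(\frac1{32S(|\omega|)}-1\Bigr)_+ .
\end{equation}

\subsection*{Thickness and Range}

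Consider a grid line that is crossed $k$ times from left to right. When the right-hand pixels are dark, the amplitudes at the right-hand detectors are linear functions of the amplitudes at those $k$ crossings. The block of $A$ from left pixels to right detectors therefore has rank at most $k$. Its operator norm is at most one, so its squared Frobenius norm is at most $k$. Summing over both directions and all grid lines gives
\begin{equation}\label{eq:mean}
\E\ell\le\nu h .
\end{equation}

For part (a), \eqref{eq:mean} gives $S(r)\le2r\,\E\ell\le4rh$. Every frequency with $0<|\omega|\le1/(256h)$ contributes at least one to~\eqref{eq:master}. There are at least $cN/h^2$ such frequencies, and this number exceeds two when $h/n$ is small enough.

For part (b), comparison with an integral gives
\[
\sum_{\omega\ne0}\frac{S(|\omega|)}{\omega^2}
\le\frac N{2\pi}\,\E\int_{\mathbb R}\min\{4/\omega^2,\ell^2\}\,d\omega
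=\frac{4N}\pi\E\ell\le\frac{4Nh}\pi .
\]
Let $\Omega$ be the set of frequencies with $0<|\omega|\le1/h$. Then $|\Omega|\le N/(\pi h)$ and $\sum_\Omega|\omega|^{-1}\ge(N/\pi)\log(N/2\pi h)$. By Cauchy--Schwarz,
\[
\sum_\Omega\frac1{S(|\omega|)}
\ge\frac{\bigl(\sum_\Omega|\omega|^{-1}\bigr)^2}{\sum_\Omega S(|\omega|)/\omega^2}
\ge\frac N{4\pi h}\log^2\frac N{2\pi h}.
\]
When $N/h$ is large enough, this dominates the terms subtracted in~\eqref{eq:master}.

For part (c), use $S(r)\le r^2\sigma^2$. Each frequency with $0<|\omega|\le1/(8\sigma)$ contributes at least $1/(64|\omega|^2\sigma^2)$. In two dimensions these contributions sum to at least $cN\sigma^{-2}\log(n/\sigma)$.

For part (d), cut the aperture in half. Both off-diagonal blocks of $A$ have rank less than $N/2$. There is therefore a unit field $x_L$ on the left that sends no light to the right-hand detectors, and a unit field $x_R$ on the right that sends none to the left. For every $s>0$, the fields $s(x_L+x_R)$ and $s(x_L-x_R)$ give the same intensities, and their distance is $2s$. This proves Theorem~\ref{thm:lower}.

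\section*{A Multiscale Measurement System}

We now attain the bounds in parts (a) and (b). Take $n$ to be a power of two, and divide the aperture into dyadic \emph{tiles} of $B$ cells, with $B$ chosen below. A \emph{block} is a dyadic square, or interval, that is a union of tiles. Let $I(p)$ be the mean of $|x_{p'}|^2$ over the tile containing $p$. Let $I_*(p)$ be the smallest such mean over all blocks containing $p$.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$, and let $n$ be a power of two that is sufficiently large in terms of $\epsilon$. There are a tile size $B$, a random sensor with lossless waveguides, and an estimator with the following properties.
\begin{enumerate}
\item[(a)] The thickness is at most $C\epsilon^{-1/2}$ for a plane and at most $C\epsilon^{-1}\log^2N$ for a line array. For a plane, the number of components and waveguides in each cell is bounded in terms of $\epsilon$ alone.
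\item[(b)] For every $x\in\mathbb C^N$, averaging over the sensor and the counts,
\[
\E\dist(\hat x,x)^2\le(1+\epsilon)N+\Phi(x),\qquad
\Phi(x)=C\sum_p|x_p|^2\min\Bigl\{1,\frac{\epsilon^{-4}}{I_*(p)}\Bigr\}^2 .
\]
\item[(c)] Every $x$ satisfies
\[
\Phi(x)\le C\epsilon^{-4}N,\qquad
\Phi(x)\le C\epsilon^{-8}\sum_p\frac1{I(p)},\qquad
\lim_{t\to\infty}\Phi(\sqrt t\,x)=0 .
\]
\end{enumerate}
\end{theorem}

For speckle, $\E[1/I(p)]=B/((B-1)t)\le2/t$. The MSE is therefore at most $(1+2\epsilon)N$ once $t\ge C\epsilon^{-9}$, however large the aperture. By Fatou's lemma, some realization of the sensor has $\mathcal R\le(1+\epsilon)N$. Together, the two theorems show that for small $\epsilon$ and large dyadic apertures, the least thickness giving $\mathcal R\le(1+\epsilon)N$ is
\[
\Theta(\epsilon^{-1/2})\ \text{ for a plane},\qquad
\Theta(\epsilon^{-1}\log^2N)\ \text{ for a line array}.
\]

The proof occupies the rest of this section. Put $\eta=c\epsilon\le1/2$ for a small constant $c$, and $\Lambda=C_1\eta^{-4}$ for a large constant $C_1$.

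\subsection*{Measuring One Group}

The basic component measures a group of $D$ modes up to a phase. For the later alignment, it matters that its error has no preferred direction.

\begin{lemma}\label{lem:group}
Let $D\ge1/\eta$. There are a random passive network with $D$ inputs and $O(D/\eta^2)$ detectors, and an estimator $\hat y$, such that for every input $y$,
\[
\hat y=e^{\ii\gamma}(\lambda y+e),\qquad\lambda\ge0,\quad\langle y,e\rangle=0 .
\]
Given $\lambda$ and $\|e\|$, the vector $e$ is uniform on a sphere in $y^\perp$. Always $\E\|\hat y\|^2\le C\|y\|^2$. If $\|y\|^2\ge\Lambda D$, then
\begin{equation}\label{eq:group}
\E\|e\|^2\le(1+C\eta)D,\qquad
\|y\|^2\,\E(\lambda-1)^2\le C\eta D,\qquad
\Pr[\lambda<\tfrac12]\le\frac C{\|y\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
We compute a rough estimate from a fraction $\eta$ of the light and correct it by one scoring step, following Le Cam's one-step method~\cite[Ch.~5]{vdv}.

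\emph{The rough estimate.} We use the following theorem of Cand\`es and Li~\cite[Theorem 1.3]{cl}. Let $g_1,\dots,g_M$ be independent standard complex Gaussian vectors in $\mathbb C^D$, with $M\ge CD$. With probability $1-O(e^{-cM})$, for every $y$ and all data $b_m=|g_m^\dagger y|^2+\delta_m$, a minimizer $\hat Y\succeq0$ of $\sum_m|g_m^\dagger\hat Yg_m-b_m|$ satisfies
\[
\|\hat Y-yy^\dagger\|_F\le C\|\delta\|_1/M .
\]
Fix such a matrix with $M=O(D)$ rows and operator norm at most $3\sqrt M$. Divide it by $3\sqrt M$ to make it passive, and send it a fraction $\eta$ of the light.

Let $y_0y_0^\dagger$ be the best rank-one approximation to the resulting $\hat Y$, and let $Z=\sum_m|d_m-\E d_m|$. Then $\|y_0y_0^\dagger-yy^\dagger\|_F\le CZ/\eta$. Since $\E Z\le2\eta\|y\|^2$, this gives
\begin{equation}\label{eq:energy}
\E\|y_0\|^2\le C\|y\|^2 .
\end{equation}
For the analysis, choose the phase of $y$ so that $\langle y_0,y\rangle\ge0$, and put $\Delta=y-y_0$. The inequality $\|y\|\,\|\Delta\|\le\sqrt2\,\|y_0y_0^\dagger-yy^\dagger\|_F$ gives $\|\Delta\|\le CZ/(\eta\|y\|)$.

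Suppose that $\|y\|^2\ge\Lambda D$. The terms of $Z$ are independent, and the Poisson means sum to at most $\eta\|y\|^2$. Therefore
\[
\E Z\le\sqrt{M\eta}\,\|y\|,\qquad\E(Z-\E Z)^4\le C(\eta\|y\|^2)^2 .
\]
Let $G$ be the event $\|\Delta\|\le\|y\|/20$. Outside $G$ we have $Z\ge c\eta\|y\|^2\ge2\E Z$. It follows that
\begin{equation}\label{eq:pilot}
\E\|\Delta\|^4\le\frac{CD^2}{\eta^2},\qquad
\Pr[G^c]\le\frac C{\eta^2\|y\|^4}\le\frac C{\|y\|^2}.
\end{equation}

\emph{The correction.} Divide the remaining light equally among $L=\lceil\eta^{-2}\rceil$ independent Haar-random orthonormal bases. The count $d_g$ for a basis vector $g$ has mean $(1-\eta)|g^\dagger y|^2/L$. If $y_0=0$, output zero. Otherwise put
\[
u_0=\frac{y_0}{\|y_0\|},\qquad H=I-\tfrac12u_0u_0^\dagger,\qquad z_g=g^\dagger y_0,
\]
and let $\chi_g$ indicate that $|z_g|^2>\eta\|y_0\|^2/D$. Define
\[
y_1=y_0+\frac1LH\sum_{g:\,\chi_g=1}\frac g{\bar z_g}\Bigl(\frac{Ld_g}{1-\eta}-|z_g|^2\Bigr).
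\]
Output $\hat y=y_1$ if $\|y_1-y_0\|\le\|y_0\|/4$, and $\hat y=y_0$ otherwise. Then~\eqref{eq:energy} gives $\E\|\hat y\|^2\le C\|y\|^2$ for every $y$.

To prove~\eqref{eq:group}, condition on a rough estimate for which $G$ holds, and write $\delta_g=g^\dagger\Delta$. After averaging over the counts, one basis contributes $\mathcal L+\mathcal Q$ to the sum, where
\[
\mathcal L=\sum_g\chi_g\,g\Bigl(\delta_g+\frac{z_g}{\bar z_g}\bar\delta_g\Bigr),\qquad
\mathcal Q=\sum_g\chi_g\,g\,\frac{|\delta_g|^2}{\bar z_g}.
\]
Orthonormality and the identity $\E|\delta_g|^4=2\|\Delta\|^4/(D(D+1))$ give
\[
\|\mathcal L\|\le2\|\Delta\|,\qquad\E\|\mathcal Q\|^2\le\frac{2\|\Delta\|^4}{\eta\|y_0\|^2}.
\]
Write $\Delta=\rho u_0+\Delta_\perp$, where $\rho$ is real, and $g=\beta u_0+g_\perp$. Averaging over $g_\perp$ gives $\E\mathcal L=2k_1\rho u_0+k_2\Delta_\perp$, with
\[
k_1=D\,\E\bigl[\chi_g|\beta|^2\bigr],\qquad
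k_2=\frac D{D-1}\E\bigl[\chi_g(1-|\beta|^2)\bigr].
\]
Without $\chi_g$, both constants would equal one. Since $\Pr[\chi_g=0]\le\eta(D-1)/D$, both lie in $[1-\eta,1]$. Thus $\|H\E\mathcal L-\Delta\|\le\eta\|\Delta\|$.

Define
\[
R=\eta^2\|\Delta\|^2+\frac{\|\Delta\|^4}{\eta\|y\|^2}+\frac{D\|\Delta\|^2}{\eta^2\|y\|^2}.
\]
By~\eqref{eq:pilot}, its unconditional mean is at most $C\eta D$. The $L$ bases are independent, so the preceding bounds show that the bias of $y_1$, given the bases, has mean square at most $CR$.

The shot noise in $y_1$ has mean zero and covariance
\[
\frac1{L(1-\eta)}\sum_g\chi_g\Bigl|1+\frac{\delta_g}{z_g}\Bigr|^2Hgg^\dagger H .
\]
Use $|1+s|^2\le1+\eta+2|s|^2/\eta$. The covariance is then bounded by $\frac{1+\eta}{1-\eta}I$ plus a positive semidefinite matrix of trace at most $CR$. With $u=y/\|y\|$, we obtain the conditional bounds
\begin{equation}\label{eq:step}
\E\|y_1-y\|^2\le(1+C\eta)D+CR,\qquad
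\E|u^\dagger(y_1-y)|^2\le3+CR .
\end{equation}

If $G$ holds and the correction is rejected, then $\|y_1-y\|\ge\|y\|/6>\|\Delta\|$. Rejection therefore does not increase the first error in~\eqref{eq:step}. By Markov's inequality, it adds at most $C\|\Delta\|^2(D+R)/\|y\|^2\le CR$ to the second. Outside $G$, we have $\|\hat y-y\|^2\le49\|\Delta\|^2\le CR$.

Now $\|e\|\le\|\hat y-y\|$ and $|\lambda-1|\,\|y\|\le|u^\dagger(\hat y-y)|$. Averaging over the rough estimate and using $\eta D\ge1$ proves the first two bounds in~\eqref{eq:group}. On $G$ we always have $\|\hat y-y\|<\|y\|/2$, so~\eqref{eq:pilot} proves the third.

Finally, precede the network by an independent Haar unitary and undo it in the estimate. The bounds are preserved, and the law of $(\lambda,e)$ becomes invariant under all unitaries of $y^\perp$.
\end{proof}

\subsection*{Connecting the Groups}

The blocks form a tree in which each internal node has $q=2^\nu$ children. Tiles have level $0$, and a block of level $j$ has $n_j=Bq^j$ cells. Write $v^+$ for the parent of $v$ and $x_v$ for the field on block $v$. Choose the tile size and channel widths as follows.
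\begin{itemize}
\item For a plane, $B$ is the least power of four with $B\ge12\lceil1/\eta\rceil$, and $w_j=\lfloor B/12\rfloor(j+2)(j+3)$.
\item For a line array, $w$ is the least power of two with $w\ge\eta^{-1}\log_2N$. Set $B=2w$ and $w_j=w$.
\end{itemize}
In both cases, with the sum taken over the levels below the root,
\begin{equation}\label{eq:widths}
\sum_j\frac1{w_j}\le\eta,\qquad2w_0\le B\le4w_0,\qquad w_{j-1}\le w_j\le\tfrac q2w_{j-1}.
\end{equation}

Each non-root node $v$ of level $j$ applies an independent Haar unitary to its input and divides the output into three bundles of modes:
\begin{itemize}
\item a \emph{carried} bundle $c_v$ of $w_j$ modes;
\item a \emph{link} $a_v$ of $w_j$ modes; and
\item a remainder $r_v$, which may be empty.
\end{itemize}
The input to a tile is its $B$ pixels. The input to any other node consists of the carried bundles of its children. At the root, the whole input is the remainder. The carried bundles are never attenuated, so the light level per channel does not decay with the level.

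Each link is split equally between $v$ and $v^+$. Node $v$ then uses an independent copy of the network in Lemma~\ref{lem:group} to measure the group
\[
y_v=\Bigl(r_v,\ \frac{a_v}{\sqrt2},\ \Bigl(\frac{a_u}{\sqrt2}\Bigr)_{u^+=v}\Bigr),
\]
omitting any parts that do not exist. The remainders and links together are a unitary transform of $x$. Hence the map $T:x\mapsto(y_v)_v$ is an isometry.

Let $D_v$ be the dimension of $y_v$. Then $D_v\ge1/\eta$ and $\sum_vD_v\le2N$. There are at most $2\eta N$ nodes. Both groups that share a link of level $j$ have dimension at most $8w_j$.

The estimator works from the root downward. It multiplies each $\hat y_v$ by the phase that makes its copy of $a_v$ have nonnegative inner product with the parent's already aligned copy. If the inner product is zero, it uses a uniformly random phase. It then applies $T^\dagger$ to the aligned groups.

\subsection*{Error for a Fixed Tree}

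Condition on the unitaries that define $T$. The pairs $(\lambda_v,e_v)$ of Lemma~\ref{lem:group} are now independent across nodes.

Call a group \emph{bright} if $\|y_v\|^2\ge\Lambda D_v$. Call a link of level $j$ \emph{bright} if $\|a_v\|^2\ge16\Lambda w_j$. Call all other groups and links \emph{dim}. Both ends of a bright link are bright groups. For a bright group, isotropy and~\eqref{eq:group} give
\begin{equation}\label{eq:iso}
\E e_v=0,\qquad\E e_ve_v^\dagger\preceq(1+C\eta)I .
\end{equation}

Let $\mathcal D$ be the set of maximal nodes whose link is dim, and put
\[
\mathcal E=\sum_{v\in\mathcal D}\|x_v\|^2 .
\]
The groups at or below a node $v$ have total energy at most $\|x_v\|^2$. A dim non-root group has a dim link, and if the root group is dim then all of its children are in $\mathcal D$. Consequently, the dim groups and the groups at or below a node of $\mathcal D$ have total energy at most $2\mathcal E$.

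After removing the phase of the root, the aligned estimate of group $v$ is $\Pi_v(\lambda_vy_v+e_v)$. Here $\Pi_{\rm root}=1$, $\Pi_v=\Pi_{v^+}\zeta_v$, and $\zeta_v$ is the phase of
\[
\bigl\langle\lambda_va+e_v^a,\ \lambda_{v^+}a+e_{v^+}^a\bigr\rangle,\qquad a=a_v/\sqrt2 .
\]
The superscript $a$ denotes restriction to the coordinates of this link.

Suppose that the link is bright. For $r>0$, the phase of $r+s$ differs from $1$ by at most $2|s|/r$. When $\lambda_v,\lambda_{v^+}\ge1/2$, it follows that
\[
|\zeta_v-1|\le\frac C{\|a\|^2}\Bigl(|\langle a,e_v^a\rangle|+|\langle a,e_{v^+}^a\rangle|+|\langle e_v^a,e_{v^+}^a\rangle|\Bigr).
\]
By~\eqref{eq:iso} and independence, the three terms have second moments at most $C\|a\|^2$, $C\|a\|^2$ and $Cw_j$. Including the exceptional probability in~\eqref{eq:group} gives
\begin{equation}\label{eq:link}
\E|\zeta_v-1|^2\le\frac C{\|a_v\|^2}.
\end{equation}

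These errors add in mean square along a path. To see this, choose on the space of each bundle a complex conjugation that fixes the actual value of that bundle. These conjugations preserve the joint law of the errors and replace $\zeta_v$ by $\bar\zeta_v$. Thus $\E\zeta_v$ is real. Alternate links on a path involve disjoint pairs of nodes, so their phases are independent. For independent phases with real means,
\[
\E\Bigl|\prod\zeta-1\Bigr|^2=2\Bigl(1-\prod\E\zeta\Bigr)\le\sum\E|\zeta-1|^2 .
\]
Split each path into its even and odd links, and use~\eqref{eq:link} whenever all of its links are bright. For the remaining paths use $|\Pi_v-1|\le2$. The result is
\begin{equation}\label{eq:phase}
\sum_v\|y_v\|^2\,\E|\Pi_v-1|^2\le C(\mathcal P+\mathcal E),\qquad
\mathcal P=\sum_{v:\ a_v\text{ bright}}\frac{\|x_v\|^2}{\|a_v\|^2}.
\end{equation}

The field error is $T^\dagger(f+g)$, where $f_v=(\Pi_v\lambda_v-1)y_v$ and $g_v=\Pi_ve_v$. The projection $TT^\dagger$ averages the two copies of each link. Hence $(TT^\dagger f)_v$ lies in the span of the at most six bundles that make up $y_v$, each padded with zeros. Let $P_v$ project onto that span. Then
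\begin{equation}\label{eq:split}
\|T^\dagger(f+g)\|^2\le\|T^\dagger g\|^2+2\|f\|^2+\sum_v\|P_ve_v\|^2 .
\end{equation}
Lemma~\ref{lem:group} and~\eqref{eq:phase} give $\E\|f\|^2\le C(\eta N+\mathcal P+\mathcal E)$. In the last sum of~\eqref{eq:split}, a bright group contributes at most $C$ in expectation and a dim group at most $C\|y_v\|^2$. That sum therefore has mean at most $C(\eta N+\mathcal E)$.

It remains to bound $\|T^\dagger g\|^2$. Each remainder contributes the squared error on its coordinates. Each link contributes
\[
\tfrac12\|e_v^a\|^2+\tfrac12\|e_{v^+}^a\|^2+\operatorname{Re}\bigl(\bar\zeta_v\langle e_v^a,e_{v^+}^a\rangle\bigr).
\]
The remainders and links have $N$ coordinates in all. By~\eqref{eq:iso}, the squared terms have total mean at most $(1+C\eta)N+C\mathcal E$.

For a bright link, $\E\langle e_v^a,e_{v^+}^a\rangle=0$. By~\eqref{eq:link}, the cross term then has mean at most
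\[
\bigl(\E|\zeta_v-1|^2\bigr)^{1/2}(Cw_j)^{1/2}\le C .
\]
For a dim link, independence bounds its mean by
\[
\bigl(\|\E e_{v^+}e_{v^+}^\dagger\|\ \E\|e_v\|^2\bigr)^{1/2}
\le C+C\|y_v\|^2+C\|y_{v^+}\|^2\,\mathbf 1[\text{group }v^+\text{ is dim}].
\]
The cross terms thus total at most $C(\eta N+\mathcal E)$. We have proved
\begin{equation}\label{eq:fixed}
\E\bigl[\dist(\hat x,x)^2\bigm|T\bigr]\le(1+C\eta)N+C(\mathcal P+\mathcal E).
\end{equation}

\subsection*{Averaging over the Tree}

Consider a non-root node $v$ of level $j$ with $m$ input modes. Write the fractions of its input energy sent to $c_v$ and $a_v$ as $\xi_vw_j/m$ and $\xi_v'w_j/m$. If the input is zero, define these fractions using a fixed unit vector. Each fraction has the $\mathrm{Beta}(w_j,m-w_j)$ law. By Haar invariance, the pairs $(\xi_v,\xi'_v)$ are independent across nodes. Both variables have mean one, and the Beta moments give
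\begin{equation}\label{eq:beta}
\E\xi^{-2}\le\frac{w_j^2}{(w_j-1)(w_j-2)}\le1+\frac C{w_j},\qquad
\E(\xi^{-1}-1)^2\le\frac C{w_j}.
\end{equation}

For a tile $\tau$ in block $v$, let $Q_{\tau v}$ be the product of the $\xi_u$ along the path from $\tau$ to $v$, excluding $v$. Induction on the level gives
\begin{equation}\label{eq:cascade}
\|a_v\|^2=\frac{w_j}{n_j}\sum_{\tau\subseteq v}\|x_\tau\|^2\,\xi_v'Q_{\tau v}.
\end{equation}
By~\eqref{eq:widths} and~\eqref{eq:beta}, $\E Q_{\tau v}^{-2}\le C$ and $\E(\xi_v'Q_{\tau v})^{-1}\le C$. If $x_v\ne0$, convexity of the reciprocal in~\eqref{eq:cascade} gives $\E[\|x_v\|^2/\|a_v\|^2]\le Cn_j/w_j$. There are $N/n_j$ nodes of level $j$, so
\begin{equation}\label{eq:P}
\E\mathcal P\le CN\sum_j\frac1{w_j}\le C\eta N .
\end{equation}

A union bound over dim links would lose a factor equal to the number of levels, so we bound $\mathcal E$ by a maximal inequality. Put $m_\tau=\min_v\xi_v'Q_{\tau v}$, where $v$ ranges over the non-root blocks containing $\tau$. Along this chain, $Q_{\tau v}^{-2}$ is a submartingale. Doob's inequality gives $\Pr[\min_vQ_{\tau v}<2s]\le Cs^2$.

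Also,~\eqref{eq:beta} gives $\Pr[\xi_v'<r]\le Cr^2/w_j$ for $r\le1/2$, and $\xi_v'$ is independent of $Q_{\tau v}$. Applying this with $r=s/Q_{\tau v}$ yields
\begin{equation}\label{eq:tail}
\Pr[m_\tau<s]\le Cs^2+\sum_v\frac{Cs^2}{w_j}\E Q_{\tau v}^{-2}\le Cs^2 .
\end{equation}

Let $\Lambda'=16\Lambda$ and $U(s)=\{p:I_*(p)<s\}$. If $v\in\mathcal D$ has level $j$, then~\eqref{eq:cascade} implies
\[
\sum_{\tau\subseteq v}\|x_\tau\|^2m_\tau<\Lambda'n_j .
\]
The blocks in $\mathcal D$ are disjoint. Those with mean intensity below $2\Lambda'$ lie in $U(2\Lambda')$. Any other has mean intensity in $[2^k\Lambda',2^{k+1}\Lambda')$ for some $k\ge1$. It then lies in $U(2^{k+1}\Lambda')$, and at least half of its energy is on tiles with $m_\tau<2^{1-k}$. The sets $U(s)$ are deterministic, so~\eqref{eq:tail} gives
\[
\E\mathcal E\le C\sum_{k\ge0}4^{-k}\sum_{p\in U(2^{k+1}\Lambda')}|x_p|^2
\le C\sum_p|x_p|^2\min\Bigl\{1,\frac\Lambda{I_*(p)}\Bigr\}^2 .
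\]
With~\eqref{eq:fixed} and~\eqref{eq:P}, this proves part (b) of Theorem~\ref{thm:upper}.

For part (c), note that $U(s)$ is a disjoint union of blocks of mean intensity below $s$. Its energy is at most $s|U(s)|$, so
\[
\Phi(x)\le C\Lambda\sum_{k\ge0}2^{-k}|U(2^k\Lambda)| .
\]
The bound $|U(s)|\le N$ gives the first claim. In a block of mean intensity below $s$, at least half of the tiles have mean intensity below $2s$. Hence $|U(s)|\le2|\{p:I(p)<2s\}|$, and summing over $k$ gives the second claim. Finally, $I_*(p)>0$ whenever $x_p\ne0$, so every term of $\Phi(\sqrt t\,x)$ is $O(1/t)$.

\subsection*{Layout and Computation}

First place all the optics of each node in one cell of its block, and give each waveguide at most one turn. A tile collects $B$ waveguides, and a node of level $j$ sends $2w_j$ waveguides to its parent.

In a line array, a cut passes through at most one block of each level. The thickness is therefore at most $B+4w\log_2N=O(\epsilon^{-1}\log^2N)$.

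In a plane, let $b=\sqrt B$. A grid line passes through at most $n/b$ tiles and at most $n/(2^{j+1}b)$ blocks of level $j+1$. Each such block contains $8w_j$ waveguides from its children. The thickness is at most
\[
b+\sum_{j\ge0}\frac{8w_j}{2^{j+1}b}=O(b)=O(\epsilon^{-1/2}).
\]

To bound the contents of each cell, we spread out the high-level nodes. A passive linear map can be built from polynomially many two-port components~\cite{reck}, so the number needed by a node of level $j$ is polynomial in $j$ and $1/\epsilon$. This number is at most $2^{j/2}$ for all $j\ge j_0(\epsilon)$. Leave the nodes below level $j_0$ in place. They and their outgoing waveguides put a load on each cell that is bounded in terms of $\epsilon$.

A block of level $j\ge j_0$ has at least $2^{j/2}$ rows, and as many columns, whose index is an odd multiple of $2^{\lfloor j/2\rfloor}$. Give each component its own such row and column, and place it at their intersection. Route each waveguide along the row of its source and the column of its target. A row or column serves at most two levels, and every route stays inside the parent block. Each cell therefore meets $O(1)$ of these routes. The new waveguides within nodes add $O(\sum_j2^{-j/2})=O(1)$ to the thickness. This proves part (a) and completes the proof of Theorem~\ref{thm:upper}.

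At node $v$, the estimator solves one semidefinite program of size $O(D_v)$, computes one eigenvector, and performs a polynomial number of further operations. For a plane, $\sum_vD_v^k=O_{k,\epsilon}(N)$ for every fixed $k$. If each local problem is charged a cost polynomial in its dimension, the total cost is linear in $N$.

\section*{Discussion}

Within the semiclassical model, a plane with a bounded amount of optics in each pixel can measure a bright coherent field as precisely as holography, up to a factor $1+\epsilon$, over an arbitrarily large aperture. A lens moves the whole field across the aperture. The sensor described here moves only enough light to fix the relative phases of large blocks and leaves the rest to computation. Across the central grid line it uses $O(\epsilon^{-1}\log^2N)$ waveguides, before the high-level nodes are spread out, rather than on the order of $N$.

Two features of the design are necessary. Some light must travel far, because bounded range gives an error per mode that grows at least as $\log N$. The guarantee must also hold field by field, or on average over an ensemble, because any single thin sensor confuses some pair of fields.

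The construction assumes lossless, exactly calibrated waveguides and detectors without dark counts. The lower bounds concern sensors without feedback in the bright limit. The sufficient light level $C\epsilon^{-9}$ and the number of components per cell have not been optimized. The corresponding thickness laws for partially coherent fields, and for waveguides with unknown phase errors, remain open.

\end{document}
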